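# The Price of Transposability: N:M Transposable Masks Need Twice the Block Size, and Asymptotically Never More

Claude

*Autonomous unpublished manuscript*

## Abstract

A transposable N:M mask accelerates both the forward and the backward pass, but it retains less weight magnitude than an ordinary N:M mask. Hubara et al. compensate by doubling the block size, guided by a count of the available masks. We ask what the true exchange rate between the two block sizes is, and answer for i.i.d. weights at any sparsity level bounded away from 0 and 1. First, transposable masks with block size $2M+O(M^{4/5})$ retain at least as much expected magnitude as ordinary masks with block size $M$, for every weight distribution at once. Second, the factor 2 is necessary whenever the magnitudes have a positive continuous density at the pruning threshold. For other distributions the rate is given by a Gaussian variational problem, and for quantized weights it is 1. Finally, exact doubling is not enough: for uniform weights at 50% sparsity and large $M$, block size $2M$ loses and block size $2M+2$ wins. Mask diversity therefore predicts the worst-case exchange rate, but it does not rank the two structures for a given distribution.

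## 1 Introduction

Pruning reduces the running time of a neural network only if the hardware can exploit the pattern of zeros. Sparse tensor cores support N:M sparsity, in which each block of $M$ consecutive weights in a row contains $N$ zeros. Training also multiplies by the transposed weight matrix. Hubara et al. [1] therefore introduced *transposable* masks, which impose the constraint on the rows and the columns of each square tile.

The column constraints have a cost. To offset it, [1] replaces 2:4 masks by 4:8 transposable masks. The reason given is that the two structures have similar *mask diversity*, meaning a similar number of masks. They also retain almost the same $\ell_1$ norm in a trained layer. We ask whether this observation reflects a general law, and divide the problem into three questions.

1. **How large must the transposable block be, if the weight distribution is arbitrary?** A factor $2+o(1)$ suffices, uniformly over all distributions (Section 4).
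2. **Which distributions need the full factor?** Smooth ones do, and quantized ones need only $1+o(1)$. We compute the intermediate rates and compare them with mask diversity (Section 5).
3. **Is a factor of exactly 2 enough?** It is not. For uniform weights the break-even block size is $2M+\frac12+o(1)$ (Section 6).

Proofs are in Appendix A.

## 2 Related work

**Transposable masks.** The best transposable mask can be found by min-cost flow [1]. Hu et al. [2] and Meng et al. [3] give faster GPU methods, and [3] reports that transposable 16:32 models outperform ordinary 2:4 models. Zhang et al. [4] compare the two structures through diversity and accuracy. These comparisons rest on experiments or counting. We know of no earlier theorem comparing the magnitude that the two structures retain at different block sizes.

**Random assignment.** An optimal transposable mask is an optimal regular subgraph of a complete bipartite graph. Aldous [5] found the limiting cost for degree one, and Wästlund [6] obtained exact formulas for related degree-constrained problems with exponential costs. Here the degree is proportional to the number of vertices, and the distribution is arbitrary. Section 6 uses two ideas from this area. One is conditioning on an optimal basis, as in Dyer, Frieze and McDiarmid [7]. The other is a change of variables to shortest-path potentials and a directed tree, used for assignments by Mordant [8].

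**Quantile regression.** The dual of the mask problem is a quantile regression with one parameter per constraint. With a fixed number of parameters and a smooth density, each parameter improves the fit by the same amount [9], as in Wilks' theorem. This suggests the factor 2. It does not cover our setting, where the number of parameters grows and the distribution may be singular or depend on the block size.

## 3 Mask diversity and retained magnitude

Let $q=1-N/M$ be the fraction of weights kept, and put $\nu=q(1-q)$. We assume $\delta\le q\le1-\delta$ for a fixed $\delta>0$, and consider only block sizes whose product with $q$ is an integer. We compare two structures.

1. **Structured, block size $M$:** exactly $qM$ entries are kept in each block of $M$.
2. **Transposable, block size $L$:** exactly $qL$ entries are kept in each row and each column of an $L\times L$ tile.

**Diversity.** For fixed $q$, Canfield and McKay [10] show that the number of transposable masks is asymptotic to
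$$e^{-1/2}\binom{L}{qL}^{2L}\Big/\binom{L^2}{qL^2}.$$
We use this count because the product formula in [1] is not exact: it gives 144 for 2:4, where there are 90 masks [2].

By Stirling's formula, the log-diversity per entry falls short of the unstructured value by $(1+o(1))\frac{\log L}{L}$. For structured masks the shortfall is $(1+o(1))\frac{\log M}{2M}$. The diversities therefore agree at $L=(2+o(1))M$.

**Retained magnitude.** Give the entries i.i.d. integrable scores, such as $|W_{ij}|$ or $W_{ij}^2$. Let $V_S(M)$ and $V_T(L)$ be the expected score per entry retained by the best mask of each structure.

Write the scores as $Q(U_{ij})$, where $Q$ is nonincreasing and the *ranks* $U_{ij}$ are independent and uniform on $(0,1)$. Unstructured pruning of a large tensor uses the mask $B_{ij}=\mathbf 1[U_{ij}\le q]$ and retains $V_\infty=\int_0^qQ$. Fix a threshold score $t_*\in[Q(q+),Q(q-)]$, and let $\mu=-dQ$.

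Consider any rule that chooses a mask $S$ of either structure, and let $e$ be a uniformly random entry. The *error profile* of the rule is
$$\operatorname{err}(x)=\min(x,q)-\mathbb P(S_e=1,\,U_e\le x)=\begin{cases}\mathbb P(S_e=0,\,U_e\le x),&x\le q,\\ \mathbb P(S_e=1,\,U_e>x),&x\ge q.\end{cases}$$
Since $\mathbb ES_e=q$, Tonelli's theorem gives the loss of the rule as
$$V_\infty-\mathbb E[S_eQ(U_e)]=\mathbb E\big[|Q(U_e)-t_*|;\ S_e\ne B_e\big]=\int\operatorname{err}\,d\mu.\tag{1}$$
A rule with a smaller profile is thus better for every distribution. We write $\operatorname{err}_M$ for the profile of ordinary magnitude pruning, which keeps the $qM$ smallest ranks of each block.

## 4 Computing transposable masks that match N:M masks

**Theorem 1.** *There is a constant $C=C(\delta)$ with the following property. If $L\ge2M+CM^{4/5}$, then some rule for choosing a transposable mask of block size $L$ from the ranks satisfies $\operatorname{err}(x)\le\operatorname{err}_M(x)$ for all $x$. In particular,*
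$$V_T(L)\ge V_S(M)\qquad\text{for every integrable score distribution.}$$

The distribution may depend on $M$, have atoms, or be heavy-tailed. The same mask wins for the $\ell_1$ norm, the squared $\ell_2$ norm, and the number of kept weights above any given level.

**Two-way thresholds.** Ordinary pruning compares each rank with a threshold of variance about $\nu/M$. We build transposable masks whose thresholds have variance about $2\nu/L$. Put
$$\sigma=\sqrt{\nu/L},\qquad \xi_i=\frac{qL-\sum_jB_{ij}}{\sqrt{\nu L}},\qquad \eta_j=\frac{qL-\sum_iB_{ij}}{\sqrt{\nu L}},\qquad w=L^{-3/4}\log^2L.$$
Let $Z$ be a standard normal variable. Fix a bounded Lipschitz function $\psi$ with $\mathbb E\psi(x,Z)=\mathbb E\psi(Z,y)=0$ for all $x,y$, and define
$$g(x,y)=x+y+\psi(x,y),\qquad \tau_{ij}=q+\sigma g(\xi_i,\eta_j).$$
Theorem 1 uses $\psi=0$. Below, the positive constants $c,C$ depend only on $\delta$ and $\psi$ unless stated otherwise.

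**Lemma 1.** *For large $L$, the following event $\mathcal G$ has probability at least $1-e^{-c\log^2L}$. All $|\xi_i|$ and $|\eta_j|$ are at most $\log L$, and some transposable mask keeps every entry with $U_e<\tau_e-w$ and prunes every entry with $U_e>\tau_e+w$.*

**A fallback for rare tiles.** A small failure probability is not enough, because $\operatorname{err}_M(x)$ is exponentially small away from $q$. Let
$$I(x)=q\log\frac qx+(1-q)\log\frac{1-q}{1-x}.$$
A *bottleneck mask* is a transposable mask that minimizes $\max\{I(U_e):S_e\ne B_e\}$. Let $Y$ be the minimum value, with $\max\emptyset=0$.

**Lemma 2.** *For all $y>0$, we have $\mathbb P(Y>y)\le L^Ce^{-(L-C)y}$.*

**Algorithm 1.** Compute the thresholds $\tau_{ij}$, and test $\mathcal G$ by a flow computation. If it holds, return the mask of Lemma 1. Otherwise return a bottleneck mask.

This is the rule in Theorem 1. It uses the distribution to convert scores into ranks. The min-cost flow of [1] needs no such knowledge and retains at least as much.

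## 5 The exchange rate for a given distribution

Fix $q$ and a nonconstant score distribution. We call $\kappa$ its *exchange rate* if, for every $\varepsilon>0$ and all large $M$,
$$V_T(L)>V_S(M)\ \text{ when }L\ge(\kappa+\varepsilon)M,\qquad V_T(L)<V_S(M)\ \text{ when }L\le(\kappa-\varepsilon)M.$$

Let $\Phi(x)=\int_q^x(t_*-Q(u))\,du$, a nonnegative convex function on $[0,1]$. For independent standard normal variables $\xi,\eta$, put
$$m_p=\inf\Big\{\mathbb E|\Theta(\xi,\eta)|^p:\ \mathbb E[\Theta\mid\xi]=\xi,\ \ \mathbb E[\Theta\mid\eta]=\eta\Big\}.$$

**Theorem 2.**

*(a) Suppose that $\Phi(q+s)\sim b|s|^p$ as $s\to0$, where $b>0$ and $p\ge1$. Then*
$$V_\infty-V_S(M)\sim b\,\mathbb E|Z|^p\,(\nu/M)^{p/2},\qquad V_\infty-V_T(L)\sim b\,m_p\,(\nu/L)^{p/2}.$$
*The exchange rate is $\kappa_p=(m_p/\mathbb E|Z|^p)^{2/p}$. We have $\kappa_1=1$, $\kappa_2=2$, and $1<\kappa_p<2$ for every other $p$.*

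*(b) Suppose that $Q$ is constant near $q$, and let $y_0$ be the minimum of $I$ on the support of $\mu$. Then the two losses are $e^{-(y_0+o(1))M}$ and $e^{-(y_0+o(1))L}$. The exchange rate is 1.*

| Scores near the threshold | Structured loss | Transposable loss | Rate |
|---|---|---|---|
| Continuous density with value $f>0$ | $\nu/(2fM)$ | $\nu/(fL)$ | 2 |
| Gap of width $h$, centred at $t_*$ | $h\sqrt{\nu/(2\pi M)}$ | $h\sqrt{\nu/(2\pi L)}$ | 1 |
| Threshold inside an atom | $e^{-(y_0+o(1))M}$ | $e^{-(y_0+o(1))L}$ | 1 |

*Table 1: Asymptotic loss per entry.*

The first row includes Gaussian weights, so the factor 2 in Theorem 1 is optimal. The other two rows cover every nonconstant distribution with finitely many values.

**Converting unstructured masks.** Suppose that each weight is active independently with probability $q$, as in the conversion model of [1]. Give active weights score 1 and the others score 0. By the second row, conversion to a transposable mask removes asymptotically no more active weights than conversion to an ordinary mask of the *same* block size.

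**What diversity predicts.** The rate 2 suggested by diversity is the worst case over all distributions. Diversity does not give the ranking for an individual distribution. At $L\sim1.5M$ the transposable structure is the less diverse one. For large $M$ it retains less on Gaussian weights, but more on quantized weights.

## 6 Exact doubling falls short

**Theorem 3.** *Let $q=\frac12$, and let the scores be uniform on $[0,1]$. Then*
$$V_S(M)=\frac38-\frac1{8(M+1)},\qquad V_T(L)=\frac38-\frac1{4L}+\frac{3+o(1)}{8L^2}.$$
*Consequently $V_T(2M)<V_S(M)<V_T(2M+2)$ for all large even $M$.*

The two expansions agree at $L=2M+\frac12+o(1)$. Some additive term is therefore necessary in Theorem 1.

## 7 Conclusions

For i.i.d. weights, transposability costs at most a factor $2+o(1)$ in block size, and smooth distributions pay all of it. This gives an asymptotic justification for the doubling chosen in [1].

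The results concern retained magnitude, not network accuracy. Their constants are not explicit, so they do not decide the particular case of 2:4 against 4:8. Some homogeneity of the weights is also necessary. If $qM$ columns in each block have score 1 and the rest have score 0, ordinary masks retain everything, while transposable masks retain at most a fraction $q$ when $M$ divides $L$. We leave open whether $2M+O(1)$ suffices in Theorem 1.

## A Supplementary material

A *line* is a row or a column. We view the $2L$ lines as the vertices of a complete bipartite graph whose edges are the entries.

We use the following form of Hoffman's circulation theorem [11, Chapter 11]. Given binary matrices $S^-\le S^+$, a transposable mask between them exists if and only if, for all row sets $A$ and column sets $J$,
$$\sum_{A\times J^c}S^-_e-\sum_{A^c\times J}S^+_e\le qL(|A|-|J|).\tag{2}$$

For the cut defined by $A\cup J$, put $n_1=|A|(L-|J|)$ and $n_2=(L-|A|)|J|$. The right side of (2) equals $q(n_1-n_2)$. Suppose that the smaller side of the cut has $k\le L$ vertices, of which $a$ are rows and $a'$ are columns. Then $\{n_1,n_2\}=\{a(L-a'),\,a'(L-a)\}$. Hence
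$$n_1+n_2\ge kL/2,\qquad\text{and each nonzero }n_r\text{ is at least }L-k.\tag{3}$$
Condition (2) is trivial for $k=0$.

### A.1 Proof of Lemma 1

Each estimate below fails with probability at most $e^{-c\log^2L}$. The bounds on $\xi_i$ and $\eta_j$ follow from Hoeffding's inequality. Let $\Gamma=\{e:|U_e-\tau_e|\le w\}$, and put
$$S^-_e=\mathbf 1[U_e<\tau_e-w],\qquad S^+_e=\mathbf 1[U_e\le\tau_e+w],\qquad X=\tfrac12(S^-+S^+).$$

**Line sums.** Fix a row $i$. Let $\eta_j^\circ$ be $\eta_j$ computed with $B_{ij}$ replaced by $q$. This replacement changes $\sigma g(x,\eta_j)$ by at most $C/L$. The pairs $(U_{ij},\eta_j^\circ)$ are i.i.d. over $j$, and the two coordinates are independent.

For fixed $|x|\le\log L$ and $t=\pm w\pm C/L$, consider
$$D(x,t)=\sum_j\Big(\mathbf 1\big[U_{ij}\le q+\sigma g(x,\eta_j^\circ)+t\big]-B_{ij}\Big).$$
The variable $\eta_j^\circ$ is centred, and its Wasserstein distance from $Z$ is $O(L^{-1/2})$. The threshold in the display leaves $[0,1]$ with exponentially small probability. So each summand has mean $\sigma x+t+O(1/L)$. It is bounded by 1 and has second moment $O(\sigma\log L)$. Bernstein's inequality gives
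$$D(x,t)=L\sigma x+Lt+O(L^{1/4}\log^{3/2}L).$$

By a union bound, this holds for all rows and all of the at most $L+1$ possible values $x$ of $\xi_i$ in the given range. The error term is $o(wL)$, and $\sum_jB_{ij}+L\sigma\xi_i=qL$. Sandwiching between the shifts $\pm C/L$ shows that row $i$ of $S^\pm$ sums to $qL\pm wL+o(wL)$.

Columns are treated in the same way. Every line of $X$ therefore sums to $qL+o(wL)$, and every vertex has degree $(2+o(1))wL$ in $\Gamma$.

**Cuts.** We claim that every cut whose smaller side has $k$ vertices contains at least $kwL/2$ edges of $\Gamma$.

First let $k\le\delta L/10$. Given $B$, the thresholds are fixed, and the events $e\in\Gamma$ are independent with probability at most $2w/\delta$. The expected number of edges of $\Gamma$ inside a $k$-set is at most $k^2w/(2\delta)\le kwL/20$. The probability that there are at least $kwL/2$ is at most $(e/10)^{kwL/2}$, which beats the $(2L)^k$ choices of the set. The degree estimate now leaves at least $(1-o(1))kwL$ edges in the cut.

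Now let $k>\delta L/10$. There are at most $(L+1)^{2L}$ possible vectors $(\xi,\eta)$ with entries bounded by $\log L$. Fix one of them and a cut. The number of cut entries within $w$ of the resulting deterministic thresholds is binomial, with mean at least $kwL$ by (3). It is below $kwL/2$ with probability at most $e^{-cwL^2}$. Since $wL^2\ge L^{5/4}$, a union bound over vectors and cuts proves the claim.

**Feasibility.** We have $S^\pm=X\pm\frac12\mathbf 1_\Gamma$. The left side of (2) minus its right side is therefore
$$\sum_{i\in A}\Big(\sum_jX_{ij}-qL\Big)-\sum_{j\in J}\Big(\sum_iX_{ij}-qL\Big)-\tfrac12\,\#\{\text{edges of }\Gamma\text{ in the cut}\}.$$
The difference of the first two sums only changes sign when $(A,J)$ is replaced by $(A^c,J^c)$. It is thus $o(kwL)$, and (2) holds. ∎

### A.2 Proof of Lemma 2

Let $x_-<q<x_+$ solve $I(x_\pm)=y$. If $Y>y$, then (2) fails for $S^-=\mathbf 1[U<x_-]$ and $S^+=\mathbf 1[U\le x_+]$. For a given cut, failure means that
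$$\big(\operatorname{Bin}(n_1,x_-)-qn_1\big)-\big(\operatorname{Bin}(n_2,x_+)-qn_2\big)>0,$$
where the two binomials are independent.

Put $\Lambda_\pm(\lambda)=\log\mathbb Ee^{\mp\lambda(\operatorname{Ber}(x_\pm)-q)}$. These convex functions vanish at 0 and attain their minimum $-y$ at $\lambda_\pm=|\operatorname{logit}x_\pm-\operatorname{logit}q|$. Hence $\Lambda_\pm(\lambda)\le-y\lambda/\lambda_\pm$ for $0\le\lambda\le\lambda_\pm$.

In terms of $\lambda=\operatorname{logit}x-\operatorname{logit}q$, we have $I(x)=\log(1-q+qe^\lambda)-q\lambda$. This is within constant factors of $\min(\lambda^2,|\lambda|)$. So $\lambda_+/\lambda_-$ is bounded above and below, uniformly in $y$.

Apply Chernoff's bound with $\lambda=\min(\lambda_-,\lambda_+)$. If one of $n_1,n_2$ is zero, use instead the minimizer for the other binomial. By (3), the cut fails with probability at most
$$\min\big\{e^{-c_1ykL},\ e^{-y(L-k)}\big\}$$
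for some $c_1=c_1(\delta)>0$.

We may assume $e^{c_1yL/2}\ge4L$, since otherwise the lemma is trivial for large $C$. There are at most $2(2L)^k$ cuts for each $k$. By the second bound, the cuts with $k\le2/c_1$ contribute at most $L^Ce^{-(L-C)y}$. By the first, the others contribute at most
$$e^{-yL}\sum_{k\ge1}2\big(2Le^{-c_1yL/2}\big)^k\le2e^{-yL}.\qquad∎$$

### A.3 Proof of Theorem 1

**The ordinary mask.** An entry is kept exactly when its rank is below the $qM$-th smallest of the other $M-1$ ranks in its block. This threshold $\beta$ has the law $\operatorname{Beta}(qM,(1-q)M)$. So $\operatorname{err}_M(x)$ equals $\mathbb E(\beta-x)_+$ for $x\ge q$, and $\mathbb E(x-\beta)_+$ for $x\le q$. By Stirling's formula, the density of $\beta$ is
$$(1+O(1/M))\sqrt{\frac{M\nu}{2\pi}}\;\frac{e^{-MI(x)}}{x(1-x)}.\tag{4}$$

Since $e^{-I(x)}\le2x^q(1-x)^{1-q}$, we have
$$e^{-I(x)/\delta}\le C\min(x,1-x).\tag{5}$$
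For $x\ge q$, the function $MI$ increases by at most 2 on $[x,\,x+(1-x)/M]$. Integrating over this interval and using (5) gives, for large $M$,
$$\operatorname{err}_M(x)\ge cM^{-2}e^{-(M+1/\delta)I(x)}.\tag{6}$$
The case $x\le q$ is symmetric.

**Rare tiles.** An error of the bottleneck mask at level $x$ implies $Y>I(x)$ almost surely. For large $L$, the event $\mathcal G^c$ therefore contributes to the profile of Algorithm 1 at most
$$\min\big\{e^{-c\log^2L},\ L^Ce^{-(L-C)I(x)}\big\}\le e^{-c'\log^2L}\,e^{-2LI(x)/3}.\tag{7}$$
Here we used $\min(a,b)\le a^{1/4}b^{3/4}$.

**Reduction to comparable sizes.** Masks on $r$ blocks of size $M$ together form a mask on a block of size $rM$. Magnitude pruning minimizes the profile at every $x$, so $\operatorname{err}_{rM}\le\operatorname{err}_M$. We may thus replace $M$ by its largest multiple $M'$ with $2M'+M'^{4/5}\le L$, and assume
$$2M+M^{4/5}\le L\le6M.$$
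By choosing the constant in the theorem large, we may also assume that $L$ is large. By (6), the bound (7) is then at most $L^{-1}\operatorname{err}_M(x)$ for every $x$.

**Typical tiles.** Take $\psi=0$ and $x=q+s$ with $s\ge0$. The case $s<0$ is symmetric. The event $\mathcal G$ contributes nothing to $\operatorname{err}(x)$ if $s>3\sigma\log L$, so suppose $s\le3\sigma\log L$.

Let $\tau^\circ$ be $\tau_e$ computed with $B_e$ replaced by $q$. It is independent of $U_e$ and lies within $w$ of $\tau_e$. Moreover, $L(q-\tau^\circ)$ is a centred $\operatorname{Bin}(2L-2,q)$ variable. The contribution of $\mathcal G$ is at most $\mathbb E(\tau^\circ-q-s+2w)_+$.

Let $K=K(\delta)$ be large, and put $\sigma_M=\sqrt{\nu/M}$. On the range $|t|\le K\sigma\log L$, two approximations hold with relative error $O(L^{-1/2}\log^3L)$:

- $\mathbb P(\tau^\circ-q>t)$ agrees with $\mathbb P(\sqrt2\sigma Z>t)$, by Cramér's moderate deviation theorem.
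- The density of $\beta-q$ at $t$ agrees with that of $\sigma_MZ$, by (4).

Beyond this range, the binomial and Gaussian tails are at most $e^{-cK^2\log^2L}$. This is negligible when $K$ is large.

Put $\Psi(z)=\mathbb E(Z-z)_+$. We have $(\log\Psi)'(z)=O(1+|z|)$ and $w/\sigma=O(L^{-1/4}\log^2L)$. Integration therefore gives
$$\mathbb E(\tau^\circ-q-s+2w)_+\le\big(1+CL^{-1/4}\log^3L\big)\,\sqrt2\sigma\,\Psi\!\left(\frac s{\sqrt2\sigma}\right),$$
$$\operatorname{err}_M(q+s)\ge\big(1-CL^{-1/2}\log^3L\big)\,\sigma_M\,\Psi\!\left(\frac s{\sigma_M}\right).$$

The function $\Psi$ is decreasing, and $\sqrt2\sigma/\sigma_M=\sqrt{2M/L}\le1-cL^{-1/5}$. Adding the contributions of $\mathcal G$ and $\mathcal G^c$, we obtain
$$\operatorname{err}(x)\le\big(1-c'L^{-1/5}+L^{-1}\big)\operatorname{err}_M(x)\le\operatorname{err}_M(x).$$
The last assertion of the theorem follows from (1). ∎

### A.4 Proof of Theorem 2

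Constants may now depend on $Q$. Integrability of $Q$ gives $\int\min(x,1-x)\,d\mu<\infty$. By (5),
$$\int e^{-I/\delta}\,d\mu<\infty.\tag{8}$$
Also $V_T(L)\le V_S(L)$, since every transposable mask is a structured mask.

**Part (b).** By (1) and (6), the structured loss at block size $L$ is at least $e^{-(y_0+o(1))L}$. By Lemma 2 and (8), the loss of the bottleneck mask is at most
$$\int L^Ce^{-(L-C)I}\,d\mu\le e^{-(y_0-o(1))L}.$$
Both optimal losses lie between these bounds.

**Part (a): the structured loss.** By (1), this loss is $\mathbb E\Phi(\beta)$. We have $\Phi(q+s)\le C|s|^p$ on the whole domain of $\Phi$. Also $(\beta-q)/\sigma_M$ converges to $Z$ in distribution and in all moments. The first formula follows.

**Upper bound on the transposable loss.** On $L^p$ of the Gaussian plane, define the bounded projection
$$\Pi h=\mathbb E[h\mid\xi]+\mathbb E[h\mid\eta]-\mathbb Eh.$$
Its range consists of the additive functions $f_1(\xi)+f_2(\eta)$. The functions allowed in the definition of $m_p$ are $\xi+\eta+\psi$ with $\psi\in\ker\Pi$. Bounded Lipschitz functions are dense in $\ker\Pi$, because they are dense in $L^p$ and $\mathrm{Id}-\Pi$ preserves them.

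Run Algorithm 1 with such a $\psi$. By (7) and (8), the loss on $\mathcal G^c$ is $o(\sigma^p)$.

For $e=(i,j)$, let $\xi^\circ,\eta^\circ,\tau^\circ$ be $\xi_i,\eta_j,\tau_e$ computed with $B_e$ replaced by $q$. They are independent of $U_e$, and $|\tau^\circ-\tau_e|\le w$ for large $L$. By (1), the loss on $\mathcal G$ is at most
$$\mathbb E\Phi\big(\max(q,\tau^\circ+2w)\big)+\mathbb E\Phi\big(\min(q,\tau^\circ-2w)\big),$$
with the arguments clipped to $[0,1]$. The variable $(\tau^\circ-q)/\sigma=g(\xi^\circ,\eta^\circ)$ converges to $g(\xi,\eta)$ in distribution and in all moments, and $w=o(\sigma)$. The display is therefore $(b+o(1))\sigma^p\,\mathbb E|g(\xi,\eta)|^p$. Taking the infimum over $\psi$ gives the upper bound.

**Lower bound for $p>1$.** We use an argument of Cramér–Rao type. Let $S$ be an optimal mask, and put $\bar S=\mathbb E[S_e\mid\xi^\circ,\eta^\circ]$. Given $(\xi^\circ,\eta^\circ)$, the rank $U_e$ is uniform, so the expected retained score is at most $\int_0^{\bar S}Q$. Since $\mathbb E\bar S=q$,
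$$V_\infty-V_T(L)\ge\mathbb E\Phi(\bar S).\tag{9}$$
The loss tends to zero, and $|Q-t_*|$ is bounded away from zero outside each neighbourhood of $q$. Hence $\mathbb P(S_e\ne B_e)\to0$.

Let $f$ be smooth with compact support. Every row of $S$ sums to $qL$, so $\mathbb E[(S_e-q)f(\xi_i)]=0$. Substitute $\xi_i=\xi^\circ-(B_e-q)/\sqrt{\nu L}$ and expand:
$$\mathbb E[(\bar S-q)f(\xi^\circ)]=\frac{\mathbb E[(S_e-q)(B_e-q)f'(\xi^\circ)]}{\sqrt{\nu L}}+O(1/L)=\sigma\big(\mathbb Ef'(Z)+o(1)\big).$$
The same holds for columns, and $\mathbb Ef'(Z)=\mathbb E[Zf(Z)]$. For $h(x,y)=f_1(x)+f_2(y)$ with $f_1,f_2$ of this kind, it follows that
$$\mathbb E\Big[\frac{\bar S-q}\sigma\,h(\xi^\circ,\eta^\circ)\Big]\longrightarrow\mathbb E[(\xi+\eta)h(\xi,\eta)].$$

Fix a small $s_0>0$. By (9) and the upper bound, $\mathbb P(|\bar S-q|>s_0)=O(\sigma^p)$. This event contributes $O(\sigma^{p-1})=o(1)$ to the last display. With $p'=p/(p-1)$, Hölder's inequality gives
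$$\liminf_L\Big\|\frac{\bar S-q}\sigma\,\mathbf 1\big[|\bar S-q|\le s_0\big]\Big\|_p\ge\sup_h\frac{\mathbb E[(\xi+\eta)h]}{\|h\|_{p'}}=m_p^{1/p}.$$
The equality is the Hahn–Banach formula for the distance from $\xi+\eta$ to $\ker\Pi$. Indeed, the annihilator of $\ker\Pi$ is the space of additive functions in $L^{p'}$, and our functions $h$ are dense in it. Insert this bound into (9) and let $s_0\to0$.

**The constants, and the case $p=1$.** Conditional Jensen and the choice $\Theta=\xi+\eta$ give
$$\mathbb E|Z|^p\le m_p\le2^{p/2}\,\mathbb E|Z|^p.$$

For $p=2$, the function $\xi+\eta$ is orthogonal to $\ker\Pi$, so $m_2=2$.

For $p=1$, the function $\Theta=\mathbf 1[\xi\eta>0]\,\xi|\eta|/\mathbb EZ_+$ is admissible and has $\mathbb E|\Theta|=\mathbb E|Z|$. Thus $\kappa_1=1$. The lower bound on the loss for $p=1$ now follows from $V_T(L)\le V_S(L)$.

For $p>1$, the infimum is attained. Equality in Jensen's inequality would force both $\Theta=\xi$ and $\Theta=\eta$, so $\kappa_p>1$. If $\xi+\eta$ is optimal, then $\operatorname{sign}(\xi+\eta)|\xi+\eta|^{p-1}$ annihilates $\ker\Pi$ and is therefore additive. A continuous function of $\xi+\eta$ is additive only if it is affine, which forces $p=2$. ∎

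### A.5 Proof of Theorem 3

Here $\Phi(x)=(x-\frac12)^2/2$, so the structured loss is $\frac12\operatorname{Var}\beta=1/(8(M+1))$.

For the transposable mask, put $z_e=U_e-\frac12$ and $\chi_e=2S_e-1$. The scores are $\frac12-z_e$. The optimal mask minimizes $\sum\chi_ez_e$, and
$$L^2V_T(L)=\frac{L^2}4-\frac12\,\mathbb E\sum_e\chi_ez_e.\tag{10}$$

**Step 1: potentials and a tree.** Direct each pruned entry $(i,j)$ from $i$ to $j$, with length $z_{ij}$. Direct each kept entry from $j$ to $i$, with length $-z_{ij}$. This digraph is connected and Eulerian, hence strongly connected. By optimality it has no negative cycle.

Fix a root vertex $\rho$. Let $d(x)$ be the distance from $x$ to $\rho$, and put $\theta_{ij}=d(i)-d(j)$. Kept entries satisfy $z_e\le\theta_e$, and pruned entries satisfy $z_e\ge\theta_e$. Almost surely, equality holds exactly on a spanning tree $T$ directed towards $\rho$. Conversely, these equalities and inequalities certify that $S$ is optimal and that $d$ is its distance function. Every line of $\chi$ sums to zero, so
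$$\sum_e\chi_e\theta_e=0.\tag{11}$$

The linear map from $(d(x))_{x\ne\rho}$ to $(z_e)_{e\in T}$ has determinant $\pm1$. On the event $\max|\theta_e|<\frac12$, this change of variables gives two facts.

- Given $(S,\theta,T)$, each $z_e$ with $e\notin T$ is uniform between $-\chi_e/2$ and $\theta_e$. This interval has length $\frac12+\chi_e\theta_e$.
- Given $(S,\theta)$, the probability of a directed spanning tree $T$ is proportional to $\prod_{e\in T}(1+2\chi_e\theta_e)^{-1}$.

**Step 2: a regularity event.** Let $\mathcal H$ be the event that $\max|\theta_e|\le CL^{-1/10}$ and that any two distinct parallel lines of $\chi$ have inner product at most $CL^{9/10}$ in absolute value. This event is determined by $(S,\theta)$. We show that $\mathbb P(\mathcal H^c)\le e^{-\sqrt L}$ for large $L$.

Put $\varepsilon=L^{-1/5}$ and $F(t)=\mathbb P(z_e\le t)$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities and union bounds, the following hold with the required probability.

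- In every submatrix $A\times J$ and for every $t$, the number of entries with $z_e\le t$ is within $\varepsilon^2L^2$ of $|A||J|F(t)$.
- In every line and for every $t$, that number is within $\varepsilon L$ of $LF(t)$.
- Distinct parallel lines of $2B-1$ have inner product at most $L^{9/10}$ in absolute value.

Write $\theta_{ij}=u_i+v_j$, and let $m=\lceil\varepsilon L\rceil$. Let $A$ consist of the $m$ rows with largest $u_i$, and $J$ of the $m$ columns with smallest $v_j$. Normalize so that $\min_Au_i=0$, and put $t=\max_Jv_j$.

On $A\times J^c$ we have $\theta\ge t$. The rows in $A$ keep $mL/2$ entries, so $F(t)\le\frac12+O(\varepsilon)$. On $A^c\times J$ we have $\theta\le t$, and counting in the columns of $J$ gives $F(t)\ge\frac12-O(\varepsilon)$. Thus $t=O(\varepsilon)$.

Let $J'=\{j:v_j\ge t+\sqrt\varepsilon\}$. The rows in $A$ also keep the entries of $A\times J'$ with $t\le z_e<t+\sqrt\varepsilon$. Hence $\sqrt\varepsilon\,m|J'|=O(\varepsilon^2L^2)$. So $|v_j|=O(\sqrt\varepsilon)$ for all but $O(\sqrt\varepsilon L)$ columns.

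Counting the kept entries of any one row now gives $|u_i|=O(\sqrt\varepsilon)$. Counting in any one column then gives $|v_j|=O(\sqrt\varepsilon)$. This bounds $\theta$. It also shows that $S$ and $B$ differ in $O(L^{9/10})$ entries of each line, which bounds the inner products.

Write $\mathbb E'$ for expectation restricted to $\mathcal H$. Since $|z_e|\le\frac12$, this restriction changes the expectations of $\sum\chi_ez_e$ and $\sum z_e^2$ by $o(1)$.

**Step 3: moment identities.** On $\mathcal H$, for $e\notin T$,
$$\mathbb E[z_e\mid S,\theta,T]=\frac{\theta_e}2-\frac{\chi_e}4,\qquad \mathbb E[z_e^2\mid S,\theta,T]=\frac{\theta_e^2}3-\frac{\chi_e\theta_e}6+\frac1{12}.$$
On the $2L-1$ tree edges, $z_e=\theta_e$. The first formula and (11) give
$$\mathbb E\sum_e\chi_ez_e=-\frac{(L-1)^2}4+\frac12\,\mathbb E'\sum_{e\in T}\chi_e\theta_e+o(1).\tag{12}$$
The second formula, (11) and $\mathbb E\sum z_e^2=L^2/12$ give $\mathbb E'\sum_e\theta_e^2=L/2+o(L)$.

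Now write $\theta_{ij}=\bar\theta+u_i+v_j$ with $\sum u_i=\sum v_j=0$. The conditional mean of $\sum z_e$ is $L^2\bar\theta/2+O(L)$, while $\mathbb E(\sum z_e)^2=L^2/12$. By Jensen's inequality, $\mathbb E'\bar\theta^2=O(L^{-2})$. Since $\sum\theta_e^2=L^2\bar\theta^2+L(\|u\|^2+\|v\|^2)$,
$$\mathbb E'\big(\|u\|^2+\|v\|^2\big)=\tfrac12+o(1).\tag{13}$$

**Step 4: the probability of a tree edge.** Condition on $(S,\theta)$ in $\mathcal H$. For an arc $e$ from $x$ to $y$, put $t_{xy}=\chi_e\theta_e$. Let $P$ be the Markov kernel with $P(x,y)$ proportional to $(1+2t_{xy})^{-1}$ on the $L/2$ arcs leaving $x$.

The nonzero entries of $P$ are $(2+o(1))/L$. By the bound on inner products, $P^2(x,x')=(1+o(1))/L$ for distinct vertices on the same side. The stationary distribution $\pi$ gives mass $\frac12$ to each side, so $\pi(x)=(1+o(1))/(2L)$.

Let $G$ be the inverse of $\mathrm{Id}-P$ with the row and column of $\rho$ deleted, and set $G(\rho,\cdot)=0$. Differentiating the determinant in the directed matrix-tree theorem gives, for $x\ne\rho$,
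$$\mathbb P\big((x,y)\in T\big)=P(x,y)\,\big(G(x,x)-G(y,x)\big).$$

Since $\pi(\mathrm{Id}-P)=0$, we have $(\mathrm{Id}-P)G(\cdot,x)=f$ on the whole vertex set, where $f=\mathbf 1_x-\frac{\pi(x)}{\pi(\rho)}\mathbf 1_\rho$. Put $\varphi=G(\cdot,x)-f$. Then
$$\varphi=P\varphi+Pf=P\varphi+O(1/L),\qquad\text{and so}\qquad\varphi=P^2\varphi+O(1/L).$$
On each side, $P^2$ contracts oscillation by a factor $o(1)$. Thus $\varphi$ has oscillation $O(1/L)$ on each side, and by the first equation also overall. Therefore
$$\mathbb P\big((x,y)\in T\big)=P(x,y)\big(1+O(1/L)+O(1)\,\mathbf 1[y=\rho]\big).$$
Since $\max|\theta_e|=o(1)$, the two error terms and the missing term $x=\rho$ contribute $o(1)$ in total to the following sum:
$$\mathbb E\Big[\sum_{e\in T}\chi_e\theta_e\ \Big|\ S,\theta\Big]=\sum_{x,y}P(x,y)\,t_{xy}+o(1).$$

**Step 5: evaluating the sum.** Let $a_x$ and $b_x$ be the unweighted mean and variance of $t_{xy}$ over the arcs leaving $x$. On the relevant range, $(1+2t)^{-1}$ equals $1+o(1)$ and has derivative $-2+o(1)$. Hence
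$$\sum_yP(x,y)\,t_{xy}=a_x-(2+o(1))\,b_x.$$
By (11), $\sum_xa_x=0$.

For a row $i$, the number $b_i$ is the variance of $v_j$ over the pruned entries of that row. Every column is pruned in $L/2$ rows, so
$$\sum_ib_i=\|v\|^2-\|\chi v\|^2/L^2.$$
The bound on inner products gives $\|\chi\|_{\mathrm{op}}^2=o(L^2)$, so this is $(1+o(1))\|v\|^2$. The columns likewise contribute $(1+o(1))\|u\|^2$.

All these errors are uniform on $\mathcal H$. By (13),
$$\mathbb E'\sum_{e\in T}\chi_e\theta_e=-1+o(1).$$
Substituting into (12) and (10),
$$L^2V_T(L)=\frac{L^2}4+\frac{(L-1)^2}8+\frac14+o(1)=\frac{3L^2}8-\frac L4+\frac38+o(1).$$
Finally,
$$V_T(2M)-V_S(M)=-\frac{1+o(1)}{32M^2},\qquad V_T(2M+2)-V_S(M)=\frac{3+o(1)}{32M^2}.\qquad∎$$
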